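# Distributed Online Optimization When Only the Global Cost Is Convex: Function Values Can Outperform Subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiong, Li, You and Wu proposed a projected consensus algorithm for online optimization over time-varying unbalanced digraphs. For convex local costs, its zeroth-order and subgradient versions have regret of the same order. This paper determines what happens when the local costs are nonsmooth and only their sum is convex. For weakly convex local costs and bounded path variation, the optimally tuned regret is $\Theta(T^{3/5})$ with function values and $\Theta(T^{2/3})$ with subgradients. For merely Lipschitz local costs, the orders are $\Theta(T^{2/3})$ and $\Theta(T)$. The bounds are tight jointly in the horizon, the path variation $V$ and the weak convexity modulus, on every admissible network. Moreover, transmitting one additional vector yields dynamic regret $\mathcal O(\sqrt{mT(1+V)})$ in dimension $m$ with no convexity assumption on the local costs. Examples show that the loss of accuracy also occurs with time-invariant costs.

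## I. Introduction

In distributed online optimization, a group of nodes tracks the minimizer of a changing sum of private costs. Push-sum methods make this possible on time-varying unbalanced digraphs [2], [3]. Xiong, Li, You and Wu [1] incorporated a constraint set by rescaling the local steps. They studied both a randomized two-point oracle and a subgradient oracle, and concluded that the choice has essentially no effect on convergence.

Their zeroth-order analysis has an unusual feature. It moves every local gradient to a common point, using the smoothness created by the oracle, and only then invokes convexity. This is wasteful for convex local costs (Remark 1). At a common point, however, only the convexity of the sum matters. We therefore ask: *what is the regret of the two algorithms when only the global cost is convex, and are the two oracles still equivalent?* Such costs arise, for example, when nodes conceal their objectives by adding functions that cancel across the network [4].

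Convex sums of nonconvex costs have mostly been treated under Lipschitz continuity of the local gradients. The closest work is that of Gade and Vaidya [4], who proved convergence of a projected consensus method under this assumption. See [5] for accelerated methods and [6] for online problems with strongly pseudoconvex sums. For nonsmooth static costs, Scaman et al. [7] observed that their smoothing method needs only a convex sum, but it aggregates exactly over a fixed spanning tree at every iteration. Chen, Garcia and Shahrampour [8] analyzed the distributed subgradient method for weakly convex costs and obtained stationarity at a rate of about $T^{-1/4}$. Stationarity for general Lipschitz costs is studied in [9], which uses smoothing to control the effect of disagreement, and in [10]. To our knowledge, neither regret bounds nor sharp rates were known for consensus methods with nonsmooth local costs of which only the sum is convex.

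**Table I. Worst-case regret for bounded path variation.**

| Local costs | Subgradient algorithm of [1] | Zeroth-order algorithm of [1] | Algorithm 3 below |
|---|---|---|---|
| Convex | $\Theta(T^{1/2})$ | $\Theta(T^{1/2})$ | $\mathcal O(T^{1/2})$ |
| Weakly convex | $\Theta(T^{2/3})$ | $\Theta(T^{3/5})$ | $\mathcal O(T^{1/2})$ |
| Lipschitz | $\Theta(T)$ | $\Theta(T^{2/3})$ | $\mathcal O(T^{1/2})$ |

The first row of Table I is the familiar rate. Our contributions are the following.

1. We determine the optimally tuned dynamic regret of both algorithms, with no logarithmic gap, for every weak convexity modulus. The lower bounds hold on every admissible network and for all non-increasing step sizes. They also show that no bounded smoothing oracle gives a better order than the oracle of [1].
2. We modify the algorithm so that it attains $\mathcal O(\sqrt{mT(1+V)})$ for arbitrary Lipschitz local costs with a convex sum.
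3. We determine the exact order of the error floor of both algorithms for constant step sizes and time-invariant costs.

Section II formulates the problem and Section III describes the algorithms. Section IV contains the regret bounds, Section V treats time-invariant examples, and Section VI concludes. Proofs are in the appendices.

**Notations.** The norm is Euclidean, $\mathbb B^m$ is the unit ball, and $\mathcal P_{\mathcal X}$ is the projection onto $\mathcal X$. The first two coordinates of $x\in\mathbb R^m$ are called $p$ and $q$. For other vectors we write $h^p$ and $h^q$. We put $q_\pm=\max\{\pm q,0\}$. Unless stated otherwise, the positive constants $c,C$ and those implicit in $\mathcal O,\Theta,\gtrsim$ depend only on the quantities $n,m,B,\gamma,G,r,R$ defined below.

## II. Preliminaries and Problem Formulation

### A. Graph Theory

There are $n\ge2$ nodes. In round $t$, node $i$ hears node $j$ exactly when the entry $a_{ij,t}$ of the nonnegative matrix $\mathcal A_t$ is positive.

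**Assumption 1.** Each $\mathcal A_t$ is column-stochastic with positive diagonal, and its positive entries are at least $\gamma\in(0,1)$. The union of any $B$ consecutive digraphs is strongly connected.

### B. Problem Formulation

In round $t=0,\dots,T-1$, node $i$ makes a decision in $\Omega\subset\mathbb R^m$ and then queries its cost $f_{i,t}$. The costs and digraphs are fixed in advance. Put $F_t=\sum_i f_{i,t}$.

**Assumption 2.**

(a) $\Omega$ is closed and convex, and $r\mathbb B^m\subseteq\Omega\subseteq R\mathbb B^m$.

(b) Each $f_{i,t}$ is $G$-Lipschitz on $\Omega$, and each $F_t$ is convex.

(c) Each $f_{i,t}$ is $\rho$-weakly convex, that is, $f_{i,t}+\frac\rho2\|\cdot\|^2$ is convex. Here $\rho\in[0,\infty]$, and $\rho=\infty$ imposes no condition.

(d) There are minimizers $x_t^\star$ of $F_t$ on $\Omega$ with $\sum_{t=0}^{T-2}\|x_{t+1}^\star-x_t^\star\|\le V$, where $0\le V\le T-1$.

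For decisions $x_{j,t}$, the dynamic regret of node $j$ is
$$\mathcal R_j=\sum_{t=0}^{T-1}\mathbb E\,[F_t(x_{j,t})-F_t(x_t^\star)].$$
We write $\nu=(1+V)/T\in(0,1]$.

For $\rho<\infty$, a subgradient of $f$ at $x$ means a vector $g$, of norm at most the Lipschitz constant of $f$, such that
$$f(y)\ge f(x)+\langle g,y-x\rangle-\tfrac\rho2\|y-x\|^2\quad\text{for all feasible }y.\tag{1}$$
For $\rho=\infty$ it means a Clarke subgradient. Our lower bounds do not depend on the choice made at a point of nondifferentiability.

## III. Algorithm Development

Let $\mathcal X=(1-\xi)\Omega$ with $\xi\in[0,1)$. All nodes start at a common point of $\mathcal X$ with $\phi_{i,0}=1$. The step sizes $\alpha_t$ are deterministic, positive and non-increasing. The recursion of [1] is
$$\phi_{i,t+1}=\sum_j a_{ij,t}\phi_{j,t},\qquad y_{i,t}=\sum_j\frac{a_{ij,t}\phi_{j,t}}{\phi_{i,t+1}}x_{j,t},\qquad x_{i,t+1}=\mathcal P_{\mathcal X}\Big(y_{i,t}-\frac{\alpha_t h_{i,t}}{\phi_{i,t+1}}\Big).\tag{2}$$
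In the zeroth-order algorithms, $0<\mu\le r\xi$ and the $\zeta_{i,t}$ are independent and uniform on the unit sphere.

**Algorithm 1 [1].** Node $i$ plays $x_{i,t}$ and uses
$$h_{i,t}=\frac m\mu\big(f_{i,t}(x_{i,t}+\mu\zeta_{i,t})-f_{i,t}(x_{i,t})\big)\zeta_{i,t}.$$

**Algorithm 2 [1].** Here $\xi=0$. Node $i$ plays $x_{i,t}$, and $h_{i,t}$ is a subgradient of $f_{i,t}$ there.

The nonconvex parts of the local costs cancel only when they are evaluated at the same point. Our modification therefore makes the nodes agree exactly on a slightly outdated iterate. It uses a known integer $D\ge(n-1)B$.

**Algorithm 3 (at node $i$).** Initialize $\omega_i=x_{i,0}$. In round $t$:

1. If $D$ divides $t$, set $z_i\leftarrow\omega_i$ and then $\omega_i\leftarrow x_{i,t}$.
2. Play $z_i$ and compute $h_{i,t}=\frac m{2\mu}\big(f_{i,t}(z_i+\mu\zeta_{i,t})-f_{i,t}(z_i-\mu\zeta_{i,t})\big)\zeta_{i,t}$.
3. Send $(x_{i,t},\phi_{i,t},\omega_i)$ to the out-neighbors and apply (2).
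4. Replace $\omega_i$ by the lexicographically largest of its own and the received vectors $\omega_j$.

The symmetric difference in step 2 is the estimator analyzed by Shamir [12]. Running a periodically restarted max-consensus alongside averaging is a known device for termination detection [13]. Here it selects the query point.

## IV. Convergence Analysis

### A. Preliminary Results

For a $G$-Lipschitz function $f$, let $\hat f(x)$ be its average over $x+\mu\mathbb B^m$. The identity $\nabla\hat f(x)=\frac m\mu\mathbb E[f(x+\mu\zeta)\zeta]$ of [11] does not require convexity. Hence both difference oracles are unbiased for $\nabla\hat f$ and have norm at most $mG$. On $\mathcal X$,
$$|\hat f-f|\le\mu G,\qquad\|\nabla\hat f\|\le G,\qquad\nabla\hat f\text{ is }L\text{-Lipschitz with }L=mG/\mu.\tag{3}$$
Averaging preserves convexity and weak convexity. Thus $\hat F_t$ is convex and $\hat f_{i,t}$ is $\min\{\rho,L\}$-weakly convex.

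Define $\tau=(n-1)B$, $\beta=\gamma^\tau$, $\kappa=2\tau/\beta^2$, and
$$H_t=\max_i\|h_{i,t}\|,\qquad d_t=\max_{i,j}\|x_{i,t}-x_{j,t}\|,\qquad\bar x_t=\frac1n\sum_i\phi_{i,t}x_{i,t}.$$
The first lemma collects standard push-sum estimates. See [2], and [14] for the role of the weights $\phi_{i,t}/n$.

**Lemma 1.** Under Assumptions 1 and 2(a), the recursion (2) has the following properties for arbitrary vectors $h_{i,t}$.

(a) $\sum_i\phi_{i,t}=n$, $\ \beta\le\phi_{i,t}\le n$, $\ \bar x_t=\frac1n\sum_i\phi_{i,t+1}y_{i,t}$, and $\|x_{i,t+1}-y_{i,t}\|\le\alpha_t\|h_{i,t}\|/\phi_{i,t+1}$.

(b) $d_t\le\sum_{s<t}k_{t-s}\alpha_sH_s$ for deterministic numbers $k_l\ge0$ with $\sum_lk_l\le\kappa$.

(c) For every sequence $u_t\in\mathcal X$ of path length at most $V$,
$$\sum_{t,i}\langle h_{i,t},y_{i,t}-u_t\rangle\le\frac{2nR(R+V)}{\alpha_{T-1}}+\frac1{2\beta}\sum_{t,i}\alpha_t\|h_{i,t}\|^2.$$

*Proof:* See Appendix A. ∎

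The next lemma bounds the error made by adding subgradients taken at different points. Its square roots are the source of the new exponents.

**Lemma 2.** Let $f_1,\dots,f_n$ be $G$-Lipschitz on $\mathcal X$ with convex sum $F$. Let $x,u,x_i\in\mathcal X$ satisfy $\|x_i-x\|\le d\le2R$. Suppose that $\|g_i\|\le G$ and that $g_i$ satisfies (1) for $f_i$ at $x_i$, with $\rho<\infty$. Put
$$e=\frac1n\Big(F(x)-F(u)-\sum_i\langle g_i,x-u\rangle\Big).$$

(a) $e\le3Gd+7R\sqrt{\rho Gd}$.

(b) If $g_i=\nabla f_i(x_i)$ and each $\nabla f_i$ is $L$-Lipschitz with $L\ge\rho$, then $e\le2Gd+7Rd\sqrt{\rho L}$.

*Proof:* See Appendix A. ∎

The lower bounds use one family of functions. Fix a smooth $\psi:\mathbb R\to\mathbb R$ that equals the identity on $[-1,1]$ and vanishes outside $[-2,2]$. Fix $c_0>0$ such that $c_0|\psi|$, $c_0|\psi'|$ and $c_0|\psi''|$ are at most $1/24$. For $0<\ell\le w$ and a phase $\vartheta$, define
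$$U(x)=\sqrt{\ell^2+q^2}-\ell,\qquad M_\vartheta(x)=c_0\ell\,\psi(q/\ell)\sin(p/w+\vartheta).\tag{4}$$

**Lemma 3.** The functions $U\pm M_\vartheta$ are $1.1$-Lipschitz and $(\ell/w^2)$-weakly convex. Moreover, $\|\nabla M_\vartheta\|\le0.1$, $\|\nabla^2M_\vartheta\|\le1/\ell$, and $\partial_pM_\vartheta=M_{\vartheta+\pi/2}/w$.

*Proof:* See Appendix A. ∎

Thus a displacement of $\ell$ in $q$ can change the slope in $p$ by order $\ell/w$. For $w=\sqrt{\ell/\rho}$ this is $\sqrt{\rho\ell}$, the order in Lemma 2(a).

### B. Dynamic Regret Analysis

Put $\bar\alpha=\frac1T\sum_t\alpha_t$ and
$$\Psi_1=\sqrt\nu+\min\{\rho^{1/5}\nu^{2/5},\,\nu^{1/3}\},\qquad\Psi_2=\sqrt\nu+\min\{(\rho\nu)^{1/3},\,1\}.$$

**Theorem 1 (Upper Bounds).** Let Assumptions 1 and 2 hold. For every node $j$, Algorithm 1 satisfies
$$\frac{\mathcal R_j}{nT}\le\frac{2R(R+V)}{T\alpha_{T-1}}+4\kappa m^2G^2\bar\alpha+7\kappa mGR\,\bar\alpha\sqrt{L\min\{\rho,L\}}+G(2\mu+\xi R),\tag{5}$$
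and Algorithm 2 satisfies
$$\frac{\mathcal R_j}{nT}\le\frac{2R(R+V)}{T\alpha_{T-1}}+5\kappa G^2\bar\alpha+7GR\sqrt{\kappa\rho\bar\alpha}.\tag{6}$$
In particular, for $k=1,2$, Algorithm $k$ with $\alpha_t=\nu/\Psi_k$ has $\mathcal R_j=\mathcal O(T\Psi_k)$. For $k=1$ we take $\xi=\Psi_1/4$ and $\mu=r\xi$.

*Proof:* See Appendix B. ∎

**Remark 1.** The coefficient of $\sqrt{T+1}$ in [1, Theorem 2] contains $L=mG/\mu$. With the prescribed $\mu=r/\sqrt{T+1}$, the bound displayed there is of order $T$. For $\rho=0$, the term involving $L$ disappears from (5). Hence, for a common initial point, (5) establishes the rate $\mathcal O((1+V)\sqrt T)$ announced in [1].

The lower bound for Algorithm 1 uses little about its oracle. On the cube $\Omega=[-1,1]^m$, call an oracle a *smoothing oracle* if it has two properties. First, its answer $h$ for a function $f$ at $x$, drawn with fresh randomness, satisfies $\|h\|\le m\operatorname{Lip}(f)$. Second, for some fixed probability measure $\mathsf K$ on $[-\xi,\xi]^m$ and all smooth $f$,
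$$\mathbb Eh=\int\nabla f(x+u)\,\mathsf K(du).$$
Forward differences, symmetric differences, randomly perturbed subgradients and their minibatch averages all qualify.

**Theorem 2 (Matching Lower Bounds).** Let $m\ge2$, $\Omega=[-1,1]^m$, $x_{i,0}=0$ and $T\ge6$. Fix $\rho$, $V$, any network satisfying Assumption 1, and any admissible parameters of Algorithm $k\in\{1,2\}$. Then there are costs satisfying Assumption 2 for which
$$\max_j\mathcal R_j\ge c\,T\Psi_k.$$
The bound $c\,T\Psi_1$ holds for the recursion (2) with any smoothing oracle queried at $x_{i,t}$.

*Proof:* See Appendix C. ∎

Theorems 1 and 2 give the first two columns of Table I. They also show that, as $\nu\to0$, either algorithm keeps the rate $\sqrt{T(1+V)}$ if and only if $\rho=\mathcal O(\sqrt\nu)$.

**Remark 2.** The condition $m\ge2$ is needed. Let $m=1$ and $\rho<\infty$ in Lemma 2, and suppose $u<x_{\min}=\min_ix_i$. Monotonicity of the subgradients of $f_i+\frac\rho2|\cdot|^2$ gives $\sum_ig_i\ge F'_-(x_{\min})-2n\rho d$, where $F'_-$ is the left derivative. Hence $e=\mathcal O((1+\rho)d)$. The case $u>\max_ix_i$ is symmetric, and otherwise $|u-x|\le d$. So on the line, Algorithm 2 keeps the square-root rate for every fixed finite $\rho$.

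### C. Discussion

The larger exponents come from the different query points. Neither the mixing rule nor the projection has to be changed to remove them.

**Theorem 3.** Let Assumptions 1 and 2 hold with $\rho=\infty$. For Algorithm 3 with $\alpha_t=\alpha$, the regret of the decisions $z_j$ satisfies
$$\frac{\mathcal R_j}{nT}\le\frac{2R(R+V)}{\alpha T}+\alpha G^2\Big(\frac m\beta+\Big(\kappa+\frac{2D}\beta\Big)\sqrt{2nm}\Big)+G(2\mu+\xi R).$$
With $\alpha=\sqrt{\nu/m}$, $\xi=\sqrt\nu/2$ and $\mu=r\xi$, this gives $\mathcal R_j=\mathcal O(\sqrt{mT(1+V)})$. Here the constant depends only on $n,B,\gamma,D,G,R$.

*Proof:* See Appendix B. ∎

The proof applies to every fixed comparator sequence of path length at most $V$. For such comparators, the order $\sqrt{T(1+V)}$ cannot be improved even by a single learner with convex costs and full information [15].

## V. Examples with Time-Invariant Costs

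The examples in this section are analytical. Throughout, $\Omega=[-1,1]^m$ with $m\ge2$.

### A. Example I: Convergence to a Wrong Point

Take two nodes with all weights equal to $1/2$, and the Lipschitz costs
$$f_{1,2}=-p\pm\Big(q-\frac{pq}{\sqrt{p^2+q^2}}\Big),$$
extended by continuity. Their sum is the linear function $-2p$. For every $s>0$ we have $\nabla f_1(0,-s)=(0,1)$ and $\nabla f_2(0,s)=(0,-1)$.

Start Algorithm 2 at $(0,\mp1)$ with $\alpha_t\le1$. Then its iterates are $(0,\mp\alpha_{t-1})$. For every such vanishing step-size sequence, the nodes reach consensus at the origin, which is not a minimizer.

### B. Example II: Error Floors

Fix a constant step size $\alpha\le\min\{1,\rho\}$ and let $T\to\infty$ with $V=0$. By Theorem 1, the average regret of Algorithm 2 is $\mathcal O(\varepsilon_2)$, and that of Algorithm 1 with the best smoothing radius is $\mathcal O(\varepsilon_1)$, where
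$$\varepsilon_1=\min\{\rho^{1/3}\alpha^{2/3},\sqrt\alpha\},\qquad\varepsilon_2=\min\{\sqrt{\rho\alpha},1\}.$$
For convex local costs the floor is $\mathcal O(\alpha)$. Both larger floors occur on fixed balanced networks.

**Theorem 4.** Let $\rho\in(0,\infty]$ and $\alpha_t=\alpha\le c\min\{1,\rho\}$, with $c$ sufficiently small.

(a) For every fixed doubly stochastic matrix satisfying Assumption 1, there are time-invariant costs satisfying Assumption 2 such that Algorithm 2 has a fixed point at which every node has optimality gap $\gtrsim\varepsilon_2$.

(b) Consider the directed three-cycle $y_{i,t}=(x_{i,t}+x_{i+1,t})/2$, with indices modulo 3. For every admissible $\mu$ and $\xi$, there are time-invariant costs satisfying Assumption 2 such that Algorithm 1 has $\liminf_{T\to\infty}\max_j\mathcal R_j/T\gtrsim\varepsilon_1$.

*Proof:* See Appendix D. ∎

## VI. Conclusions

When only the global cost is convex, the two oracles of [1] are no longer equivalent. The smoothing built into the zeroth-order oracle improves the regret exponent from $2/3$ to $3/5$ for weakly convex local costs, and from $1$ to $2/3$ for Lipschitz ones. All four exponents are exact. Agreement on an outdated query point restores the exponent $1/2$. We have not optimized the dependence on the network, nor the dependence on the dimension in Theorems 1 and 2.

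## Appendix A

*Proof of Lemma 1.* (a) Column-stochasticity gives both identities. The set of nodes reached from a given node never shrinks, and it grows every $B$ rounds until it is complete. Hence every product of $\tau$ consecutive matrices $\mathcal A_t$ has all entries at least $\beta$. It follows that $\phi_{i,t}\ge n\beta$ for $t\ge\tau$, while $\phi_{i,t}\ge\gamma^t\ge\beta$ for $t<\tau$. The last inequality holds because $y_{i,t}\in\mathcal X$ and the projection is nonexpansive.

(b) Let $\mathcal B_t$ be the row-stochastic matrix defining $y_{i,t}$. Then
$$[\mathcal B_{t+\tau-1}\cdots\mathcal B_t]_{ij}=[\mathcal A_{t+\tau-1}\cdots\mathcal A_t]_{ij}\frac{\phi_{j,t}}{\phi_{i,t+\tau}}\ge\frac{\beta\phi_{j,t}}n.$$
The rows of this product share mass $\beta$, so it contracts the diameter by the factor $1-\beta$. No single $\mathcal B_t$ increases the diameter. By (a), the perturbations $x_{i,s+1}-y_{i,s}$ have diameter at most $2\alpha_sH_s/\beta$. Since $d_0=0$, the claim holds with $k_l=\frac2\beta(1-\beta)^{\lfloor(l-1)/\tau\rfloor}$.

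(c) Put $Q_t(u)=\sum_i\phi_{i,t}\|x_{i,t}-u\|^2$. Jensen's inequality and column-stochasticity give $\sum_i\phi_{i,t+1}\|y_{i,t}-u\|^2\le Q_t(u)$. Using nonexpansiveness and expanding the square,
$$\sum_i\langle h_{i,t},y_{i,t}-u_t\rangle\le\frac{Q_t(u_t)-Q_{t+1}(u_t)}{2\alpha_t}+\frac{\alpha_t}{2\beta}\sum_i\|h_{i,t}\|^2.$$
On $\mathcal X$, the function $Q_t$ takes values in $[0,4nR^2]$ and is $4nR$-Lipschitz. Summation by parts, with $1/\alpha_t$ non-decreasing, finishes the proof. ∎

*Proof of Lemma 2.* Suppose $\delta_0\ge0$ satisfies $f_i(x_i)+\langle g_i,x-x_i\rangle\ge f_i(x)-\delta_0$ for all $i$, and put $\delta=\delta_0+\rho d^2$. For $s\in(0,1]$, apply (1) at $y=x+s(u-x)$ to get
$$f_i(y)\ge f_i(x)+s\langle g_i,u-x\rangle-\delta-4\rho R^2s^2.$$
Sum over $i$, use $F(y)-F(x)\le s(F(u)-F(x))$, and divide by $ns$. This gives
$$e\le\inf_{0<s\le1}\Big(\frac\delta s+4\rho R^2s\Big)\le\delta+4R\sqrt{\rho\delta}.$$

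For (a), take $\delta_0=2Gd$. If $\rho d\le G$, then $\delta\le3Gd$ and the claim follows. Otherwise the trivial bound $e\le4GR\le4R\sqrt{\rho Gd}$ suffices.

For (b), take $\delta_0=\min\{2Gd,Ld^2/2\}$. Then $\delta\le2Gd+2Rd\sqrt{\rho L}$. Also $\delta\le\frac32Ld^2$, so $4R\sqrt{\rho\delta}\le5Rd\sqrt{\rho L}$. ∎

*Proof of Lemma 3.* All claims except weak convexity follow by differentiation and $\ell\le w$. For $|q|>2\ell$ we have $M_\vartheta=0$, and $U$ is convex. For $|q|\le2\ell$ we have $\partial_q^2U\ge1/(12\ell)$. There the Hessian form of $U\pm M_\vartheta$ in the direction $(\dot p,\dot q)$ is at least
$$\frac1{24}\Big(\frac{\dot q^2}\ell-\frac{2|\dot p\dot q|}w-\frac{\ell\dot p^2}{w^2}\Big)\ge-\frac{\ell\,\dot p^2}{12w^2}.\qquad∎$$

## Appendix B

*Proof of Theorem 1.* All points $x_{i,t}$ and $y_{i,t}$ lie within $d_t$ of $x_{j,t}$. For Algorithm 2 with $\rho<\infty$, Lemma 2(a) therefore gives
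$$F_t(x_{j,t})-F_t(x_t^\star)\le\sum_i\langle h_{i,t},y_{i,t}-x_t^\star\rangle+n\big(4Gd_t+7R\sqrt{\rho Gd_t}\big).$$
Lemma 1(b) gives $\frac1T\sum_td_t\le\kappa G\bar\alpha$. Now (6) follows from Lemma 1(c), concavity of the square root, and $1/(2\beta)\le\kappa$.

For Algorithm 1, put $u_t=(1-\xi)x_t^\star$. Lemma 2(b), applied to the smoothed costs, gives
$$\hat F_t(x_{j,t})-\hat F_t(u_t)\le\sum_i\langle\nabla\hat f_{i,t}(x_{i,t}),y_{i,t}-u_t\rangle+nd_t\big(3G+7R\sqrt{L\min\{\rho,L\}}\big).$$
The point $y_{i,t}$ is determined before the directions of round $t$ are drawn. In expectation, the gradient may therefore be replaced by $h_{i,t}$. Apply Lemma 1(b) and (c) with $H_t\le mG$. By (3), passing to $F_t(x_{j,t})-F_t(x_t^\star)$ costs at most $nG(2\mu+\xi R)$ per round. This proves (5).

For the stated tunings, $\nu/\alpha_t=\Psi_k$ and $\alpha_t\le\Psi_k$. The third term of (5) is of order
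$$\min\{\nu\sqrt\rho\,\Psi_1^{-3/2},\ \nu\Psi_1^{-2}\}\le\Psi_1.$$
If $\rho\nu\le1$, the last term of (6) is of order $\sqrt{\rho\nu/\Psi_2}\le\Psi_2$. If $\rho\nu>1$, the trivial bound $\mathcal R_j\le2nGRT$ suffices. ∎

*Proof of Theorem 3.* Every node reaches every other node within $D$ rounds. Hence all nodes play the same point $z_t$ in round $t$. This point is one of the iterates at time $t_0=\max\{0,(\lfloor t/D\rfloor-1)D\}$, and $t-t_0\le2D$.

For $m\ge2$, the Poincaré inequality on the sphere bounds the conditional variance of $f_{i,t}(z_t+\mu\zeta)$ by $\mu^2G^2/(m-1)$. Thus $\mathbb E\|h_{i,t}\|^2\le m^2G^2/(m-1)\le2mG^2$. The final bound is immediate for $m=1$. In particular, $\mathbb EH_t\le\sqrt{2nm}\,G$.

By Lemma 1(a) and induction, $y_{i,t}$ lies within $\frac\alpha\beta\sum_{s=t_0}^{t-1}H_s$ of the convex hull of the iterates at time $t_0$. With Lemma 1(b), this gives
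$$\mathbb E\|y_{i,t}-z_t\|\le(\kappa+2D/\beta)\,\alpha\sqrt{2nm}\,G.$$
With $u_t=(1-\xi)x_t^\star$, convexity of $\hat F_t$ gives
$$\hat F_t(z_t)-\hat F_t(u_t)\le\sum_i\langle\nabla\hat f_{i,t}(z_t),y_{i,t}-u_t\rangle+G\sum_i\|y_{i,t}-z_t\|.$$
Take expectations, apply Lemma 1(c), and remove the smoothing and shrinkage as before. ∎

## Appendix C

*Proof of Theorem 2.* Multiplying the costs by a constant and dividing the step sizes by it preserves the iterates, so we may take $G=5$. We may also assume that $6$ divides $T$. Otherwise, use the largest multiple $T'\le T$ of $6$, with budget $\min\{V,T'-1\}$, and append zero costs.

Costs that are not specified below are zero. When $F_t=0$, every point is a minimizer, so such rounds add no path variation.

Let $W$ be the supremum of $\max_j\mathcal R_j/T$ over admissible costs. Optimality gaps are nonnegative and $\phi_{j,t}/n\le1$, so convexity gives
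$$\sum_j\mathcal R_j\ge\sum_t\mathbb E[F_t(\bar x_t)-F_t(x_t^\star)].\tag{7}$$
We may use random costs drawn independently of the oracle, since the average of $\sum_j\mathcal R_j$ over such costs is at most $nTW$. Put $\alpha'=\alpha_{T/3}$ and $\alpha''=\alpha_{2T/3}$, so that $\alpha'\ge\alpha''$.

**Step 1: three bounds using convex costs.** For both algorithms and every smoothing oracle, we claim that
$$W\ge\xi,\qquad W\gtrsim\min\{1,\nu/\alpha''\},\qquad W\gtrsim\min\{1,\alpha'\}.\tag{8}$$
The first bound follows from $f_{1,t}=-p$.

For the second, divide the last third of the horizon into at most $1+\lfloor V/2\rfloor$ intervals, each of length at most $2/\nu$. On each interval let $f_{1,t}=\sigma\lambda p$, with a fresh uniform sign $\sigma$ and $\lambda=\min\{1,\nu/(2m\alpha'')\}$. The minimizers $(-\sigma,0,\dots,0)$ have path length at most $V$.

By Lemma 1(a), $\bar x_t$ moves at most $\alpha''m\lambda/n$ per round, and hence at most $1/2$ during an interval. Its position at the start of the interval is independent of $\sigma$. The expected gap $\lambda\,\mathbb E(1+\sigma\bar p_t)$ is therefore at least $\lambda/2$, and (7) applies.

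For the third bound, we may assume $\xi\le1/2$. Put $s=\min\{\alpha',\beta/(8m)\}$. For even $t<T/3$, draw a fresh uniform sign $\sigma$ and set
$$f_{1,t}=-f_{2,t}=\sigma(s/\alpha_t)p,\qquad f_{1,t+1}=|p|.$$
The origin is always a minimizer. The step of node 1 in round $t$ has length at most $1/8$. If $|y_{1,t}^p|>1/4$, then $|p_{1,t+1}|\ge1/8$. Otherwise the first coordinate is not clipped by the projection, and conditionally on the past,
$$\mathbb E|p_{1,t+1}|\ge-\mathbb E[\sigma p_{1,t+1}]=s/\phi_{1,t+1}\ge s/n.$$
This proves (8). Since $\alpha'\ge\alpha''$, it follows that $W\gtrsim\sqrt\nu$. From now on let $\rho>0$.

**Step 2: freezing Algorithm 2.** By (8), we may assume $\alpha''\le1$. In (4), take
$$\varepsilon=\min\{1,\sqrt{\rho\alpha''}\},\qquad\ell=\frac{\alpha''}{2n},\qquad w=\frac{\alpha''}\varepsilon,\qquad\lambda=\frac{c_0\ell}w=\frac{c_0\varepsilon}{2n}.$$
Then $\ell\le w$ and $\ell/w^2\le\rho$. We maintain the following configuration: every node has $p=0$ and $|q|\le\ell$, node 1 has $q=-\ell$, and node 2 has $q=\ell$.

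Given this configuration in a round $t\le2T/3$, the numbers
$$g_1=\phi_{1,t+1}(y_{1,t}^q+\ell)/\alpha_t,\qquad g_2=\phi_{2,t+1}(\ell-y_{2,t}^q)/\alpha_t$$
lie in $[0,1]$. Put $\Delta_i=g_i+1/\sqrt2$ and
$$f_{1,t}=U-M_0-\lambda p+\Delta_1q+\Delta_2q_+,\qquad f_{2,t}=U+M_0-\lambda p-\Delta_2q+\Delta_1q_-.\tag{9}$$
By Lemma 3, these costs are $5$-Lipschitz and $\rho$-weakly convex. Their sum is
$$2U-2\lambda p+\Delta_1q_++\Delta_2q_-,$$
which is convex and minimized at $(1,0,\dots,0)$. Direct differentiation gives $\nabla f_{1,t}(0,-\ell)=(0,g_1)$ and $\nabla f_{2,t}(0,\ell)=(0,-g_2)$. Hence (2) preserves the configuration, and every node has gap at least $2\lambda$.

Two initial rounds create the configuration. In round 0, use $f_{1,0}=-f_{2,0}=(\beta\ell/\alpha_0)q$. This gives $-\ell\le q_{1,1}<0<q_{2,1}\le\ell$. In round 1, use only the last two terms of each cost in (9), with $\Delta_i=g_i$. The same point $(1,0,\dots,0)$ is a minimizer in both rounds.

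The trajectory is deterministic, so all these costs can be fixed in advance. Thus $W\gtrsim\min\{1,\sqrt{\rho\alpha''}\}$. Since $\max\{\sqrt{\rho\alpha''},\nu/\alpha''\}\ge(\rho\nu)^{1/3}$, combining this with (8) gives $W\gtrsim\Psi_2$.

**Step 3: costs for a smoothing oracle.** Oracle noise could release the nodes from a frozen configuration. We instead create a drift that has the same sign at every position near the minimizer. It comes from two oscillations a quarter period apart, as in the Lie bracket analysis of extremum seeking [16].

In (4), take
$$\ell=\min\{\rho^{1/5}\nu^{2/5},\nu^{1/3}\},\qquad w=\max\{\ell,\sqrt{\ell/\rho}\}.$$
Then $\ell\le1$, $\ell/w^2\le\rho$ and $\ell^2w\le\nu$. We must show $W\gtrsim\ell$.

Let $\eta,\lambda\in(0,1/8]$ be small constants and let $C_0\ge1$ be a large constant, all chosen below. By (8), we may assume that
$$\xi\le\eta\ell,\qquad C_0\nu/\ell\le\alpha_t\le\eta\ell\quad\text{for }T/3\le t\le2T/3.\tag{10}$$
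In particular, $\ell w\le\alpha_t\le\eta\ell$ in this range.

For each even $t\in[T/3,2T/3)$, draw a fresh uniform phase $\vartheta\in[0,2\pi)$. With $s_1=1$ and $s_2=-1$, set for $i=1,2$
$$f_{i,t}=\frac{\ell w}{\alpha_t}\big(U+s_iM_{\vartheta+\pi/2}\big),\qquad f_{i,t+1}=U+s_iM_\vartheta+\lambda\ell p^2.$$
These costs are $2$-Lipschitz and $\rho$-weakly convex. All global costs are convex, with minimum value zero at the origin.

Fix such a pair of rounds and write $\alpha=\alpha_{t+1}$. Consider all iterates, mixed points and unprojected points of the two rounds, together with their translates by the support of $\mathsf K$. By Lemma 1 and (10), they lie within $C\eta\ell$ of $\bar x_t$. We require $C\eta\le1/8$.

Call the pair *good* if $|\bar p_t|\le1/4$ and $|\bar q_t|\le\ell/2$, and *bad* otherwise. For a bad pair, $|\bar p_{t+1}|>1/8$ or $|\bar q_{t+1}|>3\ell/8$. Hence
$$F_{t+1}(\bar x_{t+1})\ge c\lambda\ell\quad\text{for a bad pair}.\tag{11}$$

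**Step 4: the drift.** In this step, expectations are conditional on the history before $\vartheta$ is drawn, hats denote averages of translates under $\mathsf K$, and constants do not depend on $\eta$, $\lambda$ or $C_0$.

Suppose $|\bar p_t|\le5/8$. Then no first coordinate is clipped, and Lemma 1(a) gives
$$\bar p_{t+2}-\bar p_t=-\frac1n\sum_{i=1}^2\big(\alpha_th_{i,t}^p+\alpha h_{i,t+1}^p\big).\tag{12}$$
This increment is $\mathcal O(\alpha)$ on every sample path. Averaging over the phase gives $\mathbb Eh_{i,t}^p=0$.

Put $N=\partial_p\hat M_\vartheta=\hat M_{\vartheta+\pi/2}/w$. Then
$$\big|\mathbb Eh_{i,t+1}^p-s_i\mathbb EN(x_{i,t+1})\big|\le2\lambda\ell.\tag{13}$$
Lemma 3 gives $\|\nabla N\|\le1/w$ and $\|\nabla^2N\|\le1/(\ell w)$. The point $y_{i,t}$ does not depend on $\vartheta$, so $\mathbb EN(y_{i,t})=0$ and $\mathbb E\nabla N(y_{i,t})=0$. Also, $\|x_{i,t+1}-y_{i,t}\|\le C\ell w$. Consequently $|\mathbb EN(x_{i,t+1})|\le C\ell$, and
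$$|\mathbb E(\bar p_{t+2}-\bar p_t)|\le C\alpha\ell.\tag{14}$$

Now suppose the pair is good. The second coordinate is not clipped either, and $N$ depends only on the first two coordinates. Expand $N$ at $y_{i,t}$, average over the oracle given $\vartheta$, and then average over $\vartheta$. The term involving $\nabla\hat U$ vanishes because $\mathbb E\nabla N(y_{i,t})=0$. We obtain
$$s_i\mathbb EN(x_{i,t+1})=-\frac\ell{\phi_{i,t+1}}\,\mathbb E\big\langle\nabla\hat M_{\vartheta+\pi/2}(y_{i,t}),\nabla\hat M_{\vartheta+\pi/2}(x_{i,t})\big\rangle+\mathcal O(\ell w).\tag{15}$$

The inner product is an average over pairs of points $(p,q)$ and $(p',q')$ with $|q|,|q'|\le5\ell/8$ and $|p-p'|\le\ell/4$. At such points $M_{\vartheta+\pi/2}=c_0q\cos(p/w+\vartheta)$. The phase average of the inner product of the two gradients is therefore
$$\frac{c_0^2}2\cos\Big(\frac{p-p'}w\Big)\Big(1+\frac{qq'}{w^2}\Big)\ge\frac{c_0^2}4.$$
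Since $w\le\eta$ and $\phi_{i,t+1}\le n$, equations (12), (13) and (15) give
$$\mathbb E(\bar p_{t+2}-\bar p_t)\ge\frac{2\alpha\ell}n\Big(\frac{c_0^2}{4n}-C\eta-2\lambda\Big)\quad\text{for a good pair}.\tag{16}$$

Let $\Gamma(p)=\psi(4p)/4$. It has derivative one on $[-1/4,1/4]$ and vanishes outside $[-1/2,1/2]$. If $|\bar p_t|>5/8$, then $\Gamma(\bar p_{t+2})=\Gamma(\bar p_t)=0$. Otherwise, expand $\Gamma$ at $\bar p_t$, with remainder $\mathcal O(\alpha^2)=\mathcal O(\eta\alpha\ell)$, and use (14) or (16). Fixing $\eta$ and $\lambda$ small enough, we obtain in all cases
$$\frac{\mathbb E[\Gamma(\bar p_{t+2})-\Gamma(\bar p_t)]}{\alpha_{t+1}}\ge\ell\,\big(c-C\,\mathbf 1\{\text{the pair is bad}\}\big).\tag{17}$$

**Step 5: conclusion.** Take total expectations in (17) and sum over the $T/6$ pairs. The weights $1/\alpha_{t+1}$ are non-decreasing. Summation by parts therefore bounds the left side by
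$$2\|\Gamma\|_\infty/\alpha''\le2\|\Gamma\|_\infty\,\ell T/C_0,$$
where we used (10) and $\nu\ge1/T$. For $C_0$ large enough, the expected number of bad pairs is thus $\gtrsim T$. By (7) and (11), $W\gtrsim\ell$. Together with Step 1, this gives $W\gtrsim\Psi_1$. ∎

## Appendix D

*Proof of Theorem 4.* Normalize $G=5$ as before. In both parts $\phi_{i,t}=1$.

(a) Use Step 2 of Appendix C with $\alpha''=\alpha$. Fix $q_1=-\ell$ and $q_2=\ell$. The update of the remaining nodes is an affine map of $[-\ell,\ell]^{n-2}$ into itself, so it has a fixed point. At this configuration the costs (9) do not depend on $t$, no node moves, and every gap is at least $c_0\varepsilon_2/n$.

(b) Put $\ell=\varepsilon_1$ and $w=\alpha/\ell$. Then $\ell\le w$ and $\ell/w^2\le\rho$. For a small constant $\eta$, the hypothesis on $\alpha$ ensures $w\le\eta$. If $\xi>\eta\ell$, the cost $f_1=-p$ proves the claim.

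Otherwise, let $\vartheta_i=2\pi i/3$ and
$$f_i=U+\lambda\ell p^2+M_{\vartheta_i},\qquad i=1,2,3,$$
where $\lambda$ is a small constant. The three oscillating terms sum to zero, so Assumption 2 holds.

Write $\hat M_\vartheta=\operatorname{Im}(e^{\mathrm j\vartheta}Z)$, where $\mathrm j^2=-1$ and $Z$ is the smoothing of $c_0\ell\,\psi(q/\ell)e^{\mathrm jp/w}$. Define
$$N_i=\partial_p\hat M_{\vartheta_i}=\frac{\hat M_{\vartheta_i+\pi/2}}w,\qquad v_i=\frac2{\sqrt3\,w}\nabla\hat M_{\vartheta_i+\pi/3}.$$
Trigonometric identities give
$$\sum_iN_i=0,\qquad\sum_iv_i=0,\qquad v_i-v_{i-1}=2\nabla N_i,\qquad\sum_i\langle v_i,\nabla\hat f_i\rangle=\frac{\sqrt3}{2w}\|\nabla Z\|^2.\tag{18}$$
Moreover, $\|v_i\|=\mathcal O(1/w)$. The maps $v_i$ and $\nabla N_i$ are $\mathcal O(1/\alpha)$-Lipschitz, and $\nabla\hat f_i$ is $\mathcal O(1/\ell)$-Lipschitz.

Drop the time index and put $e_i=x_i-\bar x$, which is $\mathcal O(\alpha)$ by Lemma 1. Following the perturbed test function method [17], consider the bounded quantity
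$$\Xi=\Gamma(\bar p)-\frac\alpha3\Gamma'(\bar p)\sum_i\langle v_i(\bar x),e_i\rangle.$$
Let $\Delta$ denote the increment over one round, and condition on the past. Every iterate moves by $\mathcal O(\alpha)$. The bounds above and $\sum_iv_i=0$ give
$$\Delta\Xi=\Gamma'(\bar p)\Big(\Delta\bar p-\frac\alpha3\sum_i\langle v_i(\bar x),\Delta x_i\rangle\Big)+\mathcal O(\alpha^2).$$

For small $\eta$, first coordinates are not clipped when $\Gamma'(\bar p)\ne0$, and second coordinates are not clipped when some $v_i(\bar x)\ne0$. The projection can therefore be ignored in this expression. Taylor expansion at $\bar x$ and (18) give
$$\mathbb E\Delta\bar p=-\frac\alpha3\sum_i\langle\nabla N_i(\bar x),e_i\rangle+\mathcal O(\alpha^2+\alpha\lambda\ell).$$
Using $\Delta x_i=(e_{i+1}-e_i)/2-\alpha h_i$, we similarly obtain
$$\mathbb E\sum_i\langle v_i(\bar x),\Delta x_i\rangle=-\sum_i\langle\nabla N_i(\bar x),e_i\rangle-\frac{\sqrt3\,\alpha}{2w}\|\nabla Z(\bar x)\|^2+\mathcal O(\alpha).$$
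The terms containing $e_i$ cancel. Since $\alpha=\ell w$,
$$\mathbb E\Delta\Xi=\alpha\ell\Big(\frac{\Gamma'(\bar p)\,\|\nabla Z(\bar x)\|^2}{2\sqrt3}+\mathcal O(\eta+\lambda)\Big).$$

If $|\bar p|\le1/4$ and $|\bar q|\le\ell/2$, then $\Gamma'(\bar p)=1$ and $|\partial_qZ(\bar x)|\ge c_0\cos(\xi/w)\ge c_0/2$. For small $\eta$ and $\lambda$, the drift of $\Xi$ is then at least $c\alpha\ell$. Elsewhere it is at least $-C\alpha\ell$.

Since $\Xi$ is bounded, the expected fraction of rounds spent outside this region has a lower limit bounded below by a positive constant. In each such round the gap at $\bar x$ is at least $c\lambda\ell$. Inequality (7) completes the proof. ∎
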